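# How Many Patterns Can a k-Generalisation Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana call an operator a $k$-generalisation if the generalisation of $a$ and $b$ has no isolated points and covers every $x$ with $d(a,x)+d(x,b)\le k\,d(a,b)$. We ask how large a pattern language over $n$ examples can be if its least general generalisation must have this property for some metric. Counting patterns that cover at least two examples, the maximum is $2^n-n-1$ for $k<2$, $\binom n2$ for $k=2$, and $n-1$ for $k\ge3$. The last two cases correspond to known models of cluster analysis. Our main result concerns the range between them. For every fixed $2<k<3$ and all sufficiently large $n$, the maximum is exactly

$$1+\binom m2+m(n-m)+\Big\lfloor \frac{(n-m)^2}{4}\Big\rfloor ,$$

where $m$ is the largest integer with $(k-1)^{m+1}<2$. We also determine the maximal proper patterns of the languages that attain this value.

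**keywords:** distance-based methods, generalisation operators, metric space, weak hierarchies, extremal problems.

## 1 Introduction

A pattern that explains a distance-based decision should agree with the distance. Estruch et al. [4] formalised this through $k$-generalisations: a pattern that generalises two examples must cover the ellipse that has them as foci, and $k$ sets the width of the ellipse. They fix a distance for each of several data types and show that natural operators, including Plotkin's lgg [8], are 1-generalisations. The later development of their framework [5] is also built on the case $k=1$.

A larger $k$ makes patterns robust, since an example that is almost between two covered examples is then covered too. Our question is what this robustness costs. We fix $k$, allow any metric, and ask how many patterns a language can keep.

Consider a collection of $n$ cases, half of type $A$ and half of type $B$. Put cases of different types at distance 1 and cases of the same type at distance 2. Any detour between a case of $A$ and a case of $B$ has length 3. So each of these $n^2/4$ pairs can be a pattern, for every $k<3$. At $k=3$ all of them are lost. If $k<1+\sqrt2$, we can do better by moving one case to a central position and including it in every pattern. Further central cases become possible as $k$ approaches 2. We will prove that, for large $n$, no language is larger than the ones obtained in this way.

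More precisely, let $M_k(n)$ be the maximum size of a language over $n$ examples whose least general generalisation is a $k$-generalisation for some metric (Definition 2). We obtain the following values.

| Level | $M_k(n)$ |
|---|---|
| $1\le k<2$ | $2^n-n-1$ |
| $k=2$ | $\binom n2$ |
| $1+2^{1/(m+2)}\le k<1+2^{1/(m+1)}$, with $m=0,1,2,\dots$ and $n\ge n_0(k)$ | $1+\binom m2+m(n-m)+\lfloor (n-m)^2/4\rfloor$ |
| $k\ge3$ | $n-1$ |

Thus the leading term halves as soon as $k$ exceeds 2, and it does not change again before $k=3$. The linear term descends an infinite staircase.

The closest earlier work is in cluster analysis. For $k\ge3$, our patterns are clusters in the sense of Apresjan [1], and these form a hierarchy. For $k\ge2$, they are weak clusters in the sense of Bandelt and Dress [2], who proved that there are at most $\binom n2$ of them with more than one point (see also [3]). The upper bounds in the second and fourth rows are therefore known. To our knowledge, $\binom n2$ was also the best available bound for $2<k<3$. The weakly convex sets of Stadtländer, Horváth and Wrobel [10] involve a different parameter, which limits the distance between the foci.

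From extremal graph theory we borrow the usual induction for Mantel's theorem [7], the stability method of Simonovits [9], and the counting of triangles in nearly bipartite graphs, as in [6].

Section 2 gives the definitions. Section 3 constructs metrics for several kinds of languages and settles the three elementary rows of the table. Section 4 proves the remaining row. We end with some conclusions and open questions.

## 2 Pattern Languages in Metric Spaces

Throughout, $X$ is a finite set of $n\ge2$ examples, and a pattern is identified with the set of examples it covers.

**Definition 1** ([4]). *Let $d$ be a metric on $X$ and let $k\ge1$. An operator $\Delta$ is a $k$-generalisation if, for all distinct $a,b\in X$:*

1. *(No Isolation) every point of $\Delta(a,b)$ has one of its nearest neighbours in $\Delta(a,b)$;*
2. *(Scope) $d(a,x)+d(x,b)\le k\,d(a,b)$ implies $x\in\Delta(a,b)$.*

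The first condition is the form that the ball condition of [4] takes in a finite space. We only consider distinct pairs, since $\Delta(a,a)=\{a\}$ would be isolated.

**Definition 2.** *A pattern language $\mathcal L$ is a family of subsets of $X$, each with at least two elements. Its least general generalisation $\Delta_{\mathcal L}(a,b)$ is the intersection of the patterns containing $a$ and $b$, or $X$ if there is none. We say that $\mathcal L$ admits level $k$ if $\Delta_{\mathcal L}$ is a $k$-generalisation for some metric on $X$. The largest size of such a language is $M_k(n)$.*

Note that $\Delta_{\mathcal L}(x,y)\subseteq\Delta_{\mathcal L}(a,b)$ whenever $x,y\in\Delta_{\mathcal L}(a,b)$.

**Definition 3.** *Given $d$ and $k$, a set $C\subseteq X$ is convex if*

$$d(a,x)+d(x,b)>k\,d(a,b)\qquad\text{for all }a,b\in C\text{ and }x\notin C. \tag{1}$$

*It is proper if $C\neq X$. The hull $\langle Y\rangle$ is the least convex set containing $Y$. A point $x$ of a convex set $C$ is extreme in $C$ if $x\notin\langle C\setminus\{x\}\rangle$.*

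Singletons are convex, and $\Delta_{\mathcal L}$ satisfies Scope exactly when every pattern of $\mathcal L$ is convex.

**Proposition 1.** *Let $k\ge2$. If $|Y|\ge2$ and $a,b\in Y$ realise the diameter of $Y$, then $\langle Y\rangle=\langle a,b\rangle$. In particular, among any three points, one lies in the hull of the other two.*

*Proof.* Every $y\in Y$ satisfies $d(a,y)+d(y,b)\le2d(a,b)$. ∎

So, for $k\ge 2$, every convex set with at least two points is the hull of a pair. An extreme point belongs to every such pair.

## 3 Suitable Metrics for Several Pattern Languages

In this section we write $\Delta$ for $\Delta_{\mathcal L}$.

### 3.1 Arbitrary Languages

**Proposition 2.** *Every language admits every level $1\le k<2$. Hence $M_k(n)=2^n-n-1$ for these levels.*

*Proof.* Under the discrete metric every set is convex, and any two points are nearest neighbours. ∎

### 3.2 Weak Hierarchies

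A language is a *weak hierarchy* [2] if, among any three examples, one lies in the generalisation of the other two. The next proposition adapts the correspondence of Bandelt and Dress to Definition 1. The additional work is in securing No Isolation.

**Proposition 3.** *A language admits level 2 if and only if it is a weak hierarchy, and then it admits some level $k>2$. Moreover, $M_2(n)=\binom n2$.*

*Proof.* Necessity follows by applying Scope to the longest side of a triangle.

Conversely, let each $x$ consider the inclusion-minimal sets $D$ of the form $\Delta(x,y)$. For each of them, let $x$ *select* one $y$ with $\Delta(x,y)=D$. Put $e(x,y)=0$ if one of $x,y$ selects the other, and $e(x,y)=3^{|\Delta(x,y)|}$ otherwise. For $x\ne y$, put $d(x,y)=3^n+e(x,y)$. This is a metric, as its nonzero values lie in $[3^n,2\cdot3^n]$. Any set $\Delta(a,b)$ containing $x$ contains a point selected by $x$, so No Isolation holds.

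Let $c\notin\Delta(a,b)$. Exchanging $a$ and $b$ if necessary, $b\in D:=\Delta(a,c)$, and so $\Delta(a,b)\subsetneq D$. Hence $a$ does not select $c$. If $c$ does not select $a$, then $e(a,c)=3^{|D|}$. If $c$ selects $a$, minimality gives $\Delta(b,c)=D$. Then neither of $b,c$ selects the other, and $e(b,c)=3^{|D|}$.

In both cases $d(a,c)+d(c,b)>2d(a,b)$. These finitely many strict inequalities remain true for some $k>2$.

Finally, Proposition 1 gives $M_2(n)\le\binom n2$, and the intervals of a linear order attain this bound. ∎

**Example 1.** The argument for necessity applies to any operator. The operators of [4] for sets, lists and atoms fail the three-example condition on the triples

$$\{1,2\},\{1,3\},\{2,3\};\qquad ab,\ ac,\ bc;\qquad p(a,a,b),\ p(a,b,a),\ p(b,a,a).$$

Hence no real-valued metric makes any of them a 2-generalisation.

### 3.3 Hierarchies

A language is a *hierarchy* if any two patterns are nested or disjoint.

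**Proposition 4.** *Let $k\ge3$. A language admits level $k$ if and only if it is a hierarchy. Hence $M_k(n)=n-1$.*

*Proof.* Suppose that $A,B$ are convex, $x\in A\cap B$, $a\in A\setminus B$ and $b\in B\setminus A$. We may assume $d(x,b)\le d(x,a)$. Then $d(x,b)+d(b,a)\le3d(x,a)$, which forces $b\in A$, a contradiction.

For a hierarchy, $d(a,b)=k^{|\Delta(a,b)|}$ defines an ultrametric on distinct pairs. If $x,y\in\Delta(a,b)$ and $c\notin\Delta(a,b)$, then $d(x,c)\ge k\,d(a,b)\ge k\,d(x,y)$. This gives both conditions. A largest hierarchy is a binary tree, with $n-1$ patterns. ∎

### 3.4 Languages with a Core

For the rest of the paper we fix $2<k<3$ and put $\lambda=k-1$. Let $m\ge0$ be the integer with

$$\lambda^{m+1}<2\le\lambda^{m+2}, \tag{2}$$

and let

$$f(n)=1+\binom m2+m(n-m)+\Big\lfloor\frac{(n-m)^2}4\Big\rfloor .$$

Note that $f(n)=n^2/4+mn/2+O(1)$ and $f(n)-f(n-1)=\lfloor(n+m)/2\rfloor$.

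**Proposition 5.** *If $n\ge m+3$, then $M_k(n)\ge f(n)$.*

*Proof.* Split $X$ into a core $U=\{x_1,\dots,x_m\}$ and two sets $A,B$ whose sizes differ by at most one. Call $y$ *later* than $x_i$ if $y\notin\{x_1,\dots,x_i\}$. Put $\rho=2^{1/(m+1)}$, so that $\rho>\lambda$, and define:

- $d(x_i,y)=\rho^{i-1}$ when $y$ is later than $x_i$;
- $d=\rho^m$ between $A$ and $B$;
- $d=\rho^{m+1}=2$ between distinct points of $A$, and between distinct points of $B$.

All these values lie in $[1,2]$, so $d$ is a metric. The patterns are $X$, the sets $\{x_1,\dots,x_i,y\}$ with $y$ later than $x_i$, and the sets $U\cup\{a,b\}$ with $a\in A$ and $b\in B$. There are $f(n)$ of them.

Take two points of a pattern, at distance $\rho^j$, and a point outside the pattern. The outside point is at distance $\rho^j$ from one of the two, and at distance at least $\rho^{j+1}$ from the other. Since $1+\rho>k$, the pattern is convex.

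If $m\ge1$, every generalisation contains $x_1$, which is at the minimum distance 1 from all other points. If $m=0$, every generalisation meets both $A$ and $B$, which are at distance 1. So No Isolation holds. ∎

## 4 The Levels between 2 and 3

We now prove that the construction above is optimal for large $n$. Only Scope is needed. Let $N(X)$ be the number of convex sets with at least two points in the metric space $X$. Let $g(x)$ be the number of these sets in which $x$ is extreme.

### 4.1 A Bound for Every n

Let $L$ be the largest integer with $\lambda^L<\lambda+2$. Since $\lambda<2$, we have $L\ge2$.

**Proposition 6.** *Suppose that $x\notin\langle y_1,\dots,y_r\rangle$ and that the hulls $\langle x,y_i\rangle$ are distinct. Then, after renumbering,*

$$\langle x,y_1\rangle\subsetneq\dots\subsetneq\langle x,y_r\rangle,\qquad d(x,y_{i+1})>\lambda\,d(x,y_i).$$

*Moreover, $r\le L$.*

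*Proof.* The hulls are nested by Proposition 1. Write $u_i=d(x,y_i)$, and let $i<j$. Since $y_j\notin\langle x,y_i\rangle$ and $x\notin\langle y_i,y_j\rangle$, condition (1) gives

$$u_j+d(y_i,y_j)>ku_i,\qquad u_i+u_j>k\,d(y_i,y_j).$$

Eliminating $d(y_i,y_j)$ gives $(k+1)u_j>(k^2-1)u_i$, that is, $u_j>\lambda u_i$.

For $r\ge2$ we also have $k(u_r-u_1)\le k\,d(y_1,y_r)<u_1+u_r$. Hence $\lambda^r<\lambda u_r/u_1<\lambda+2$. ∎

**Proposition 7.** *For every $x$ we have $N(X)\le N(X\setminus\{x\})+g(x)$, and some $x$ has $2g(x)\le n-1+L$. Consequently,*

$$N(X)\le \frac{n^2}4+\frac{Ln}2\quad\text{for all }n,\qquad N(X)\le\binom n2-\Big\lfloor\frac{(n-L)^2}4\Big\rfloor\quad\text{for }n\ge L .$$

*Proof.* Let $C$ be a convex set with at least two points that is not counted by $g(x)$. Then $C=\langle C\setminus\{x\}\rangle$. The set $C\setminus\{x\}$ has at least two points and is convex in the subspace $X\setminus\{x\}$. This proves the first inequality.

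For the second claim we may assume that $g$ is not identically zero. Let $C$ be maximal among the convex sets that have at least two points and an extreme point. Write $C=\langle a,c\rangle$ with $a$ extreme. Every set counted by $g(a)$ or $g(c)$ has the form $\langle a,y\rangle$ or $\langle c,y\rangle$, respectively.

If $y\notin C$, one of these two hulls equals $\langle a,c,y\rangle\supsetneq C$, which has no extreme point. So $y$ contributes at most one to $g(a)+g(c)$. The points $y\in C$ contribute at most $L$ to $g(a)$, by Proposition 6, and at most $|C|-1$ to $g(c)$. Hence $g(a)+g(c)\le n-1+L$.

The two bounds follow by induction. For the second, start from $N(X)\le\binom L2$ at $n=L$ and use $\lfloor(n-1+L)/2\rfloor=n-1-\lfloor(n-L)/2\rfloor$. ∎

This already gives the leading term. The difficulty in the exact result is that $L$ is governed by $\lambda+2$, whereas $m$ is governed by the constant 2 in (2).

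### 4.2 Two Graphs on the Examples

**Definition 4.** *A metric space with $n$ points is critical if $N(X)\ge f(n)$ and $g(x)\ge\lfloor(n+m)/2\rfloor$ for all $x$.*

Up to Proposition 16, $X$ runs through a sequence of critical spaces with $n\to\infty$, and all statements are made for large $n$. The constants in $O(\cdot)$ depend only on $k$.

Let $F$ be the graph of all pairs whose hull is proper. Let $G\subseteq F$ contain exactly one generating pair for each proper convex set with at least two points. Distinct edges of $G$ have distinct hulls, and

$$e(G)=N(X)-1,\qquad \deg_G(x)\ge g(x)-1\ge n/2-2 .$$

Every proper convex set is a clique of $F$. Conversely, every clique of $F$ has a proper hull, by Proposition 1.

**Proposition 8.** *Every proper convex set has at most $s:=5L$ points.*

*Proof.* Let $K$ be a proper convex set with $r$ points. By Proposition 6, a point outside $K$ has at most $L$ neighbours in $K$ in the graph $G$. The degree bound for such a point gives $r\le n/2+L+1$.

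By Proposition 7 applied to the subspace $K$, at most $r^2/4+Lr/2$ edges of $G$ lie in $K$. Summing the degrees over $K$, we get

$$r(n/2-2)\le r^2/2+Lr+L(n-r).$$

Therefore $r(n/4-O(1))\le Ln$. ∎

Fix a maximum cut $X=P\cup Q$ of $G$, and call $P$ and $Q$ the *sides*. A pair is *cross* if it meets both sides, and *inside* otherwise. An edge of $G$ is *rigid* if both its ends are extreme in its hull.

**Proposition 9.** *Both sides have $n/2+O(\sqrt n)$ points, $F$ has $O(n)$ inside edges, and all but $O(n)$ cross pairs are rigid edges of $G$.*

*Proof.* Every triangle of $F$ has a vertex in the hull of the opposite edge. So $F$ has $O(n^2)$ triangles. Take a point in $O(n)$ triangles, let $P_0$ be its $F$-neighbourhood, and let $Q_0=X\setminus P_0$. Then $P_0$ spans $O(n)$ edges of $F$, and $|P_0|\ge n/2-2$.

By averaging, some $w\in P_0$ lies in $O(n)$ triangles and has $O(1)$ neighbours in $P_0$. This $w$ is adjacent to all but $O(1)$ points of $Q_0$, so $Q_0$ also spans $O(n)$ edges. Hence $e(F)\le n^2/4+O(n)$.

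There are at least $n(n/2-2)$ incidences between a point and an edge of $G$ in whose hull it is extreme. Comparing with $2e(F)$, all but $O(n)$ edges of $F$ are rigid edges of $G$.

The maximum cut of $G$ leaves no more edges uncut than $(P_0,Q_0)$ does, namely $O(n)$. So it cuts $n^2/4-O(n)$ edges, and all three assertions follow. ∎

### 4.3 The Points between Two Examples

For an edge $ac$ of $G$, let $t(ac)$ be the number of common $G$-neighbours of $a$ and $c$ in $\langle a,c\rangle$. In Proposition 5, this number is $m$ for every pair joining $A$ to $B$. We show that it can rarely be larger.

**Definition 5.** *Let $S(w,c)$ be the set of points $b$ for which at most $s$ points $y$ satisfy $d(w,y)+d(y,c)\le d(w,b)+d(b,c)$. An ordered cross pair $(a,c)$ is pinned if there is an inside edge $wc$ of $F$ such that $a\in S(w,c)$, or $a\in S(b,c)$ for some $b\in S(w,c)$.*

Clearly $S(w,c)=S(c,w)$ and $|S(w,c)|\le s$. Hence only $O(n)$ pairs are pinned.

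**Proposition 10.** *Let $ac$ be an edge of $F$.*

1. *If $d(a,w)+d(w,b)+d(b,c)\le k\,d(a,c)$, then $b\in S(w,c)$.*
2. *If $d(a,b)\le\lambda\,d(a,c)/2$, then $a\in S(b,c)$.*

*Proof.* In the first case, every $y$ with $d(w,y)+d(y,c)\le d(w,b)+d(b,c)$ satisfies $d(a,y)+d(y,c)\le k\,d(a,c)$. It therefore lies in $\langle a,c\rangle$, which has at most $s$ points. The second case is the first one applied to the walk $a,b,a,c$. ∎

**Proposition 11.** *Let $ac$ be a rigid cross edge that is pinned in neither order.*

1. *If $b\in\langle a,c\rangle\setminus\{a\}$ and $d(a,b)\le\lambda\,d(a,c)/2$, then $b$ is on the side of $a$.*
2. *$t(ac)\le m$.*

*Proof.* Scale the metric so that $d(a,c)=1$, and write $u(y)=d(a,y)$ and $v(y)=d(c,y)$.

Let $b$ be as in the first claim. Then $b\ne c$, since $\lambda<2$, and $a\in S(b,c)$ by Proposition 10. If $b$ were on the side of $c$, the pair $(a,c)$ would be pinned. This proves the first claim.

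Keep such a point $b$, and let $w\in\langle a,c\rangle\setminus\{c\}$ be on the side of $c$. As $(a,c)$ is not pinned, $b\notin S(w,c)$. Thus

$$u(w)+d(w,b)+v(b)>k .$$

Since $a$ is extreme, (1) gives $k\,d(w,b)<u(w)+u(b)$ and $k\,v(b)<u(b)+1$. Combining these three inequalities with $u(b)\le\lambda/2$, we obtain

$$u(w)>\frac{k^2-1-\lambda}{k+1}=\frac{\lambda(\lambda+1)}{\lambda+2}=:\tau . \tag{3}$$

Now suppose that the set $B$ counted by $t(ac)$ has at least $m+1$ points. Apply Proposition 6 to $a$ and $B\cup\{c\}$. The resulting chain $b_1,b_2,\dots$ ends with $c$. By (2),

$$u(b_1)<\lambda^{-|B|}\le\lambda/2,$$

so $b_1$ is on the side of $a$. Symmetrically, some $b'\in B$ has $v(b')<\lambda/2$ and is on the side of $c$. Hence $|B|\ge2$, and

$$u(b_2)<\lambda^{1-|B|}\le\min\{\lambda^2/2,\ 1/\lambda\}\le\tau .$$

For the last inequality, note that $\lambda^2/2\le\tau$ when $\lambda^2\le2$, and $1/\lambda\le\tau$ when $\lambda^2\ge2$.

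By (3), $b_2$ is also on the side of $a$. The symmetric form of (3), with $b'$ in the role of $b$, now gives $v(b_1),v(b_2)>\tau$.

The hulls $\langle c,b_1\rangle$ and $\langle c,b_2\rangle$ are distinct. So $b_j\notin\langle c,b_i\rangle$ for some choice of $\{i,j\}=\{1,2\}$, and $k\,v(b_i)<v(b_j)+d(b_1,b_2)$. Using again that $a$ is extreme,

$$k^2\tau<k\,v(b_j)+k\,d(b_1,b_2)<1+u(b_1)+2u(b_2)<1+\frac\lambda2+\lambda^2 .$$

However, $\tau>2/3$, and

$$\frac23(\lambda+1)^2-\Big(1+\frac\lambda2+\lambda^2\Big)=\frac{(2\lambda-1)(2-\lambda)}6>0 .$$

This contradiction proves the second claim. ∎

### 4.4 Typical Pairs

We say that *almost all* cross pairs have a property if only $o(n^2)$ fail it. Let $z(x)$ be the number of points on the opposite side that are not $G$-adjacent to $x$.

**Proposition 12.** *We have $\max_x z(x)=o(n)$, and almost all cross pairs are edges of $G$ with $t=m$.*

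*Proof.* Let $T$ be the number of triangles of $G$, and let $R$ be the number of cross edges of $G$ with $t<m$. Each triangle is counted by $t$ on one of its edges. Propositions 8, 9 and 11 give

$$T\le mn^2/4-R+O(n). \tag{4}$$

Let $i(x)$ be the inside degree of $x$ in $G$. Let $I$ be the number of inside edges of $G$, and $Z$ the number of cross pairs missing from $G$. Both numbers are $O(n)$, and

$$I-Z=e(G)-|P||Q|\ge mn/2-O(1).$$

An inside edge $xy$ forms a triangle with all but at most $z(x)+z(y)$ points of the opposite side. Hence

$$T\ge nI/2-\sum_x i(x)z(x)-o(n^2).$$

Put $H=\{x:i(x)\ge n^{2/3}\}$, so that $|H|=O(n^{1/3})$. The points outside $H$ contribute $o(n^2)$ to the sum. Since the cut is maximum, $i(x)\le n/2-z(x)+O(\sqrt n)$. Also $\sum_{x\in H}z(x)\le Z+|H|^2$. Therefore

$$T\ge\frac n2(I-Z)+\sum_{x\in H}z(x)^2-o(n^2)\ge\frac{mn^2}4+\sum_{x\in H}z(x)^2-o(n^2).$$

Comparison with (4) shows that $R=o(n^2)$ and that $z(x)=o(n)$ uniformly on $H$. Outside $H$, the degree bound gives $z(x)\le n^{2/3}+O(\sqrt n)$. ∎

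Let $J(x)$ be the set of $F$-neighbours of $x$ on its own side.

**Definition 6.** *A cross pair $ac$ is regular if it is a rigid edge, is pinned in neither order, has $t(ac)=m$, and satisfies the following conditions, also with $a$ and $c$ exchanged:*

- *(R1) every point of $J(a)$ is $G$-adjacent to $c$;*
- *(R2) $a\notin\langle w,c\rangle$ for every $w\in J(c)$.*

*It is full if it is regular and every other point of $\langle a,c\rangle$ is a common $G$-neighbour of $a$ and $c$.*

There are $O(n)$ inside edges in $F$. So (R1) fails for $O(n)\cdot o(n)$ pairs, and (R2) fails for $O(n)$ pairs. Thus almost all cross pairs are regular. The hull of a full pair has exactly $m+2$ points.

**Proposition 13.** *Almost all cross pairs are full.*

*Proof.* Call an ordered cross pair $(a,c)$ *deficient* if $\langle a,c\rangle$ contains a point $w\ne c$ that is on the side of $c$ and is not $G$-adjacent to $c$. By (R1), a regular pair that is deficient in neither order is full.

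Let $(a,c)$ be regular and deficient, with witness $w$. By (R1), $w$ is $G$-adjacent to $a$. So $a$ has at least $m+2$ neighbours in $G$ within $\langle a,c\rangle$: the $m$ common ones, $w$, and $c$. By Proposition 6 and (2), the nearest of them, $b$, has $d(a,b)<\lambda\,d(a,c)/2$.

Hence $b$ is on the side of $a$, and $a\in S(b,c)$. Moreover $\langle b,c\rangle\subsetneq\langle a,c\rangle$, because $a$ is extreme.

Suppose that $bc$ is regular. Then $b\notin\langle w,c\rangle$ by (R2). Also $c\notin\langle b,w\rangle$, since $c$ is extreme in $\langle a,c\rangle$. Proposition 1 gives $w\in\langle b,c\rangle$, so $(b,c)$ is deficient too.

Repeat the step $(a,c)\mapsto(b,c)$. The hull shrinks each time, so we reach an irregular cross pair within $s$ steps. Each pair has at most $s$ immediate predecessors, because $a\in S(b,c)$. Since $s$ is a constant, there are only $o(n^2)$ regular deficient pairs. ∎

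**Proposition 14.** *There is a set $W$ of $o(n)$ points such that almost all cross pairs $ac$ are full and satisfy*

$$J(a)\cup J(c)\subseteq W,\qquad\langle a,c\rangle=\{a,c\}\cup J(a)\cup J(c). \tag{5}$$

*Proof.* Choose a positive $\gamma=o(1)$ such that at most $\gamma^2n^2$ cross pairs are not full. Let $W$ consist of the points lying in more than $\gamma n$ of these pairs. Then $|W|\le2\gamma n$.

Every inside edge $ab$ of $F$ meets $W$. Otherwise, choose $c$ with both $ac$ and $bc$ full. By (R2), $c\notin\langle a,b\rangle$, so the hulls $\langle a,c\rangle$ and $\langle b,c\rangle$ are nested. They both have $m+2$ points, so they are equal. This is impossible for distinct edges of $G$.

Now let $ac$ be full with $a,c\notin W$, so that $J(a)\cup J(c)\subseteq W$. If $w\in J(a)$, then $wc$ is an edge of $G$ by (R1), and $c\notin\langle a,w\rangle$ by (R2). Thus $w\in\langle a,c\rangle$ unless $a\in\langle w,c\rangle$. This exception concerns at most $s|W|n=o(n^2)$ pairs.

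The same argument applies to $J(c)$. The reverse inclusion in (5) holds because $\langle a,c\rangle$ is a clique of $F$. ∎

### 4.5 The Exact Count

Call a full pair that satisfies (5) *plain*. Choose a plain pair $a_0c_0$, with $a_0\in P$ and $c_0\in Q$, such that each of its ends lies in only $o(n)$ cross pairs that are not plain. Put $\alpha=|J(a_0)|$ and $\beta=|J(c_0)|$, so that $\alpha+\beta=m$.

**Definition 7.** *A point $a\in P$ is ordinary if $ac_0$ is plain, and a point $c\in Q$ is ordinary if $a_0c$ is plain. A point is covered if it belongs to $J(x)\cup\{x\}$ for some ordinary $x$.*

All but $o(n)$ points are ordinary. If $x$ is ordinary, then $J(x)$ consists of $G$-neighbours of $x$, and $J(x)\cup\{x\}$ is a clique of $F$. The size of $J(x)$ is $\alpha$ for $x\in P$ and $\beta$ for $x\in Q$.

We use a theorem of Wolk [11]: *if a finite graph has no induced path or cycle on four vertices, then there is a rooted forest on its vertices such that two vertices are adjacent exactly when one is an ancestor of the other.*

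This applies to $F[P]$ and $F[Q]$. Indeed, let $x,y,y',x'$ be a path of $F$ within one side. By Proposition 12, there is a point $c\notin\langle y,y'\rangle$ on the other side that is adjacent to all four. By symmetry we may assume $y'\in\langle y,c\rangle$. The clique $\{x,y,c\}$ has a proper hull, which contains $y'$. Hence $xy'$ is an edge of $F$.

Fix such a forest on each side. Let $h(x)$ be the number of proper ancestors of $x$. Then $h(x)<s$, and $F$ has $\sum_xh(x)$ inside edges.

For ordinary $a\in P$, the set $J(a)\cup\{a\}$ is a maximal clique of $F[P]$, and so it is a path from a root to a leaf. Consequently, covered points of $P$ have $h\le\alpha$, and those with $h=\alpha$ are leaves. For an uncovered point $x$, let $r(x)$ be the number of covered points on the opposite side that are not $F$-adjacent to $x$.

**Proposition 15.** *Let $a\in P$ be uncovered, and let $a'$ be $a$ or a descendant of $a$. Then $h(a')\le\alpha+r(a)$. The same holds in $Q$ with $\beta$ in place of $\alpha$.*

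*Proof.* Let $K$ consist of $a'$ and its ancestors. Let $E$ be the set of edges of $F$ with both ends in $K\cup(W\cap Q)$. Since $|K|\le s$ and every point has fewer than $s$ ancestors, $|E|=o(n)$.

We can therefore choose an ordinary $c\in Q$ that is $G$-adjacent to every point of $K$ and satisfies

$$c\notin\langle y,y'\rangle\cup S(y,y')\qquad\text{for all }yy'\in E. \tag{6}$$

Let $J'$ be the set of points of $J(c)$ that are $F$-adjacent to $a$. Then $J'\subseteq W\cap Q$ and $|J'|\ge\beta-r(a)$.

For $w\in J'$, we have $c\notin\langle a,w\rangle$ by (6). We also have $a\notin\langle w,c\rangle$, because $\langle w,c\rangle\subseteq\langle a_0,c\rangle$ and the latter set consists of covered points. Hence $w\in\langle a,c\rangle$.

It follows that $Y=K\cup J'$ lies in the hull of the clique $K\cup\{c\}$, which is proper. So all pairs of $Y$ belong to $E$. By Proposition 1 and (6), $c\notin\langle Y\rangle$.

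Every point of $Y$ is a $G$-neighbour of $c$. If $|Y|\ge m+2$, then Proposition 6 and (2) give $y,y'\in Y$ with $d(c,y)<\lambda\,d(c,y')/2$. Proposition 10 then gives $c\in S(y,y')$, contrary to (6). Thus

$$h(a')+1+\beta-r(a)\le|Y|\le m+1 .\qquad∎$$

**Proposition 16.** *Every sufficiently large critical space has $N(X)=f(n)$. Moreover, $X$ splits into sets $U,A,B$, with $|U|=m$ and $\big||A|-|B|\big|\le1$, such that the maximal proper convex sets are exactly the sets $U\cup\{a,b\}$ with $a\in A$ and $b\in B$.*

*Proof.* The points of $J(a_0)\cup\{a_0\}$ have depths $0,1,\dots,\alpha$. The other covered points of $P$ have depth at most $\alpha$. With Proposition 15, this gives

$$\sum_{x\in P}h(x)\le\alpha|P|-\binom{\alpha+1}2+\sum_{x\in P\text{ uncovered}}r(x),$$

and similarly for $Q$.

The terms $r(x)$ count cross pairs missing from $F$. No pair is counted twice, since each has one covered and one uncovered end. Therefore

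$$\begin{aligned}
f(n)-1\le e(G)\le e(F)&\le|P||Q|+\alpha|P|+\beta|Q|-\binom{\alpha+1}2-\binom{\beta+1}2\\
&=\binom m2+m(n-m)+(|P|-\alpha)(|Q|-\beta)\le f(n)-1 .
\end{aligned}$$

So $N(X)=f(n)$, and all the estimates above are equalities. In particular:

- the covered points of $P$ outside $J(a_0)\cup\{a_0\}$ have depth $\alpha$;
- every uncovered $a\in P$ has depth $\alpha+r(a)$;
- every cross pair missing from $F$ is counted by some $r(x)$.

Suppose that some $a'\in P$ has depth greater than $\alpha$. Its ancestor $a$ of depth $\alpha$ is not a leaf, so it is uncovered, and then $r(a)=0$. This contradicts Proposition 15.

Hence $r$ vanishes on the uncovered points of $P$, and likewise on those of $Q$. No cross pair is missing from $F$. The forest on $P$ is a chain of $\alpha$ points with all the remaining points as leaves below it, and the forest on $Q$ has the same form with $\beta$ points.

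Let $U$ be the union of the two chains, and put $A=P\setminus U$ and $B=Q\setminus U$. Equality in the last estimate makes $A$ and $B$ balanced. The maximal cliques of $F$ are the sets $U\cup\{a,b\}$, and these are the maximal proper convex sets. ∎

We can now remove the assumption that the space is critical.

**Theorem 1.** *Let $2<k<3$, and let $m$ be the largest integer with $(k-1)^{m+1}<2$. There is an $n_0(k)$ such that, for all $n\ge n_0(k)$,*

$$M_k(n)=1+\binom m2+m(n-m)+\Big\lfloor\frac{(n-m)^2}4\Big\rfloor .$$

*In every language of this size that admits level $k$, the maximal proper patterns are the sets $U\cup\{a,b\}$ with $a\in A$ and $b\in B$. Here $U$ is a fixed set of $m$ examples, and $A,B$ is a balanced partition of the remaining ones.*

*Proof.* The lower bound is Proposition 5. Let $n_1\ge m+3$ be such that Proposition 16 holds for all critical spaces with at least $n_1$ points. Let $X$ be a metric space with $n>n_1+\binom{n_1}2$ points and $N(X)\ge f(n)$.

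As long as the current subspace $X'$ has a point with $g(x)<\lfloor(|X'|+m)/2\rfloor$, with $g$ computed in $X'$, delete that point. By Proposition 7, each deletion increases $N(X')-f(|X'|)$ by at least one. The process cannot reach $n_1$ points, because $N(X')\le\binom{n_1}2$ at that size.

So it stops at a critical space with more than $n_1$ points. There $N(X')-f(|X'|)=0$, by Proposition 16. Hence no point was deleted, and Proposition 16 applies to $X$ itself.

Finally, the patterns of a language that admits level $k$ are convex for the corresponding metric. There are therefore at most $f(n)$ of them. If there are exactly $f(n)$, they are all the convex sets with at least two points, and their structure is given by Proposition 16. ∎

## 5 Conclusions

The parameter in the definition of a $k$-generalisation limits the size of a pattern language independently of the choice of metric. Below 2 it imposes no restriction. At 2 it selects the weak hierarchies, and from 3 onwards it selects the hierarchies. For a fixed level between these values and a large set of examples, we have found the exact maximum number of patterns. The optimal languages are built around a small core, which gains one example each time $k$ falls below a threshold $1+2^{1/j}$ with $j\ge2$.

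We have not estimated $n_0(k)$. For smaller $n$ we have only the bounds of Propositions 5 and 7, and we do not know whether the formula of Theorem 1 already holds from $n=m+3$. It would also be interesting to determine the maximum when the metric is restricted, for instance to Euclidean distances or to the symmetric difference between sets.
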